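# Sharp uniqueness conditions for randomised stopping with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent observes an exponential Brownian motion and, at the event times of a Poisson process, stops with a probability that depends on the payoff and on the true value of continuing. Hobson and Zeng proved that this problem has a unique value under a Lipschitz hypothesis which excludes logit and probit choice. For their class of payoffs, we show that continuity in the continuation value suffices for existence and for the equivalence of their three formulations. We then find the critical Poisson rate below which the value is unique for every payoff and above which it is not. We do this for continuous monotone ratio rules, and for additive noise with a bounded density and an integrable negative part. For the call payoff, these ratio rules give uniqueness at every rate. So does continuously distributed additive noise when the drift is non-positive. When the drift is positive, logit and probit choice give the call more than one value for suitable rates and noise levels.

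*Keywords:* Randomised stopping; Poisson stopping; stochastic choice; logit choice; non-uniqueness

2020 Mathematics Subject Classification: Primary 60G40; Secondary 34B15, 90B50

## 1. Introduction

In a randomised stopping problem the agent compares the payoff $g$ with a continuation value $c$ and stops with probability $\Gamma(g,c)$. Strack and Viefers [11] take $c$ to be the optimal stopping value. Hobson and Zeng [7] introduce an agent who anticipates her own randomisation, so that $c$ is the value generated by the rule itself. Opportunities to stop arrive at Poisson times, as in Dupuis and Wang [5] and Lempa [9]. Since the value appears in its own definition, neither existence nor uniqueness is automatic.

The main theorem of [7] gives both, and identifies three formulations of the problem, provided that the expected reward at an opportunity is 1-Lipschitz in $c$. This excludes logit and probit choice. It also excludes the rules $g/(g+\xi c)$ with $\xi>1$, which [7] uses to pass to continuous stopping.

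Related work does not settle what happens without this hypothesis. Lange and Ralph [8] treat Poisson stopping for general Hunt processes, but their agent optimises. Gad and Pedersen [6] study a finite-maturity put whose exercise intensity depends on its own value. Asadi and Littman [2] exhibit a finite Markov decision process in which the Boltzmann operator has two fixed points, so some restriction is to be expected. We know of no earlier result that locates the loss of uniqueness in the model of [7].

We prove two theorems. Theorem 3.1 replaces the Lipschitz hypothesis by continuity for existence and equivalence. It also bounds the critical rate for uniqueness in terms of a one-sided Lipschitz constant. The lower bound is exact for monotone rules depending on $g/c$. The upper bound is exact for monotone rules depending on $g-c$, under mild conditions on the noise. Theorem 4.1 concerns the call, which is the main example in [7]. There, uniqueness holds at every rate for ratio rules, while for difference rules the answer depends on the sign of the drift.

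The existence proof uses the classical method of sub- and supersolutions (see Amann [1]). The sufficiency of one-sided Lipschitz conditions is familiar from backward stochastic differential equations (see Darling and Pardoux [4]). Our main contributions are the exact critical rates and the results for the call. For the latter we borrow two ideas: comparing solutions at equal heights, as in Peletier and Serrin [10], and the transition layers of combustion theory, as in Berestycki, Caffarelli and Nirenberg [3]. The proofs are in the appendices.

## 2. Problem specification

Let $dX_t=\mu X_t\,dt+\sigma X_t\,dW_t$, with $\sigma>0$ and $X_0=x>0$, and write $\mathcal L$ for the generator of $X$. The discount rate satisfies $\beta>\mu^+=\max\{\mu,0\}$. As in [7], a *payoff* is a continuous function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ and of linear growth, meaning that $|g(x)|\le C(1+x)$.

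Let $(T_n)$ be the event times of a Poisson process of rate $\lambda>0$, and let $(U_n)$ be independent uniform variables on $[0,1]$. These two sequences and $X$ are independent.

A *rule* is a Borel map $\Gamma:[0,\infty)^2\to[0,1]$ such that
$$\Phi(g,c)=\Gamma(g,c)(g-c)$$
is continuous in $c$. Its one-sided Lipschitz constant is
$$\ell=\sup_{g\ge0,\ 0\le c<c'}\left(\frac{\Phi(g,c')-\Phi(g,c)}{c'-c}\right)^+\in[0,\infty].\tag{1}$$
Hypothesis 1 of [7] says that all the difference quotients in (1) lie in $[-2,0]$. It therefore implies that $\ell=0$.

### 2.1. Two families of rules

A rule is *regular* if $\Phi$ is jointly continuous, $\Gamma$ is non-increasing in $c$, and $\Gamma(g,c)\to1$ as $g\to\infty$ for each $c$. For a regular rule, $\Phi(g,\cdot)$ is non-increasing on $[0,g]$. The following rules are regular.

A *ratio rule* is $\Gamma(g,c)=Q(g/c)$, where $Q:[0,\infty]\to[0,1]$ is continuous and non-decreasing, $Q(\infty)=1$, and $0/0=0$. Any other positive value of $Q(\infty)$ can be absorbed into $\lambda$.

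A *difference rule* is $\Gamma(g,c)=F(g-c)$, where $F$ is the continuous distribution function of a real random variable $Z$. Logistic $Z$ gives logit choice and Gaussian $Z$ gives probit choice. We write $Z^-=\max\{-Z,0\}$.

## 3. The three formulations and the critical rate

The following formulations are those of [7]. In each, the unknown is a non-negative Borel function $G$ on $(0,\infty)$ of linear growth.

**Problem 1.** (Stopping time formulation.) *With $N=\min\{n:U_n\le\Gamma(g(X_{T_n}),G(X_{T_n}))\}$,*
$$G(x)=\mathbb E^x\big[e^{-\beta T_N}g(X_{T_N});\,N<\infty\big].$$

**Problem 2.** (Stochastic formulation with feedback.)
$$G(x)=\mathbb E^x\Big[\int_0^\infty\lambda e^{-(\beta+\lambda)t}\big\{G(X_t)+\Phi(g(X_t),G(X_t))\big\}\,dt\Big].$$

**Problem 3.** (Differential equation formulation.) *$G$ is $C^1$, $G'$ is locally absolutely continuous, and almost everywhere*
$$\mathcal LG-\beta G+\lambda\Phi(g,G)=0.$$

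For a regular rule, solutions of Problem 3 are $C^2$. Define
$$\beta_*=\beta-\mu^+,\qquad \beta^*=\beta+\frac{\big((\sigma^2/2-\mu)^+\big)^2}{2\sigma^2}.$$

**Theorem 3.1.**

1. *For every rule, payoff and rate, Problems 1–3 have the same solutions. There is a least solution $G_-$ and a greatest solution $G_+$. Every solution satisfies $G(0+)=0$.*
2. *If $\lambda\ell<\beta_*$, the solution is unique for every payoff.*
3. *If the rule is regular and $\lambda\ell>\beta^*$, there is a bounded payoff with more than one solution.*
4. *For a ratio rule with $\lambda\ell>\beta_*$, there is a payoff with more than one solution.*
5. *For a difference rule such that $Z$ has a bounded density and $\mathbb E[Z^-]<\infty$, the solution is unique for every payoff whenever $\lambda\ell<\beta^*$.*

Thus the critical rate is $\beta_*/\ell$ for ratio rules, and $\beta^*/\ell$ for the difference rules in part 5. We make no assertion at the critical rate itself.

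Parts 1 and 2 contain the feedback case of [7, Theorem 3.1]. The other cases of that theorem, in which $c$ is prescribed, are linear and are covered by the proof of Lemma A.2. Parts 2 and 3 give the exact replacement for Hypothesis 1 of [7].

**Corollary 3.1.** *Fix $\beta,\mu,\sigma$ and a regular rule. The solution is unique for all payoffs and all rates if and only if $\Phi(g,\cdot)$ is non-increasing for every $g$.*

### 3.1. Examples

For $\Gamma=g/(g+\xi c)$ we have $\partial_c\Phi=-(1+\xi)g^2/(g+\xi c)^2$. The hypothesis of [7] fails when $\xi>1$, but $\ell=0$, so the solution is always unique.

For $\Gamma=g^2/(g^2+c^2)$, the derivative $\partial_c\Phi$ is largest at $c/g=2+\sqrt3$. This gives $\ell=(3\sqrt3-5)/8$, and the critical rate is $4(3\sqrt3+5)\beta_*$.

For logit choice, $F(z)=(1+e^{-z/\varepsilon})^{-1}$, we have $\ell=(z_0-2)/4$, where $z_0\approx2.3994$ solves $z\tanh(z/2)=2$. The critical rate is approximately $10.016\,\beta^*$, whatever the noise level $\varepsilon$.

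## 4. Call payoffs

The payoffs constructed for parts 3 and 4 of Theorem 3.1 oscillate rapidly. For the call, uniqueness can hold far beyond the critical rate, although it can also fail.

**Theorem 4.1.** *Let $g(x)=(x-K)^+$ with $K>0$.*

1. *For every ratio rule and every $\lambda>0$, the solution is unique.*
2. *If $\mu\le0$, then for every difference rule and every $\lambda>0$, the solution is unique.*
3. *If $\mu>0$, there is $a_0=a_0(\beta,\mu,\sigma)>1$ with the following property. Let $Z$ have a continuous distribution function $F$, with $V=\mathbb E[(Z^-)^2]\in(0,\infty)$. Fix $a\in(1,a_0)$ and set*
$$\Gamma(g,c)=F\Big(\frac{g-c}{\varepsilon}\Big),\qquad\lambda=\frac{a\sigma^2K^2}{8V\varepsilon^2}.$$
*Then, as $\varepsilon\downarrow0$, we have $G_-(K)=O(\varepsilon)$ and $\liminf G_+(K)>0$. In particular, the solution is not unique for small $\varepsilon$.*

### 4.1. Discussion

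Parts 1 and 2 need no Lipschitz condition, and they apply even when $\ell=\infty$.

Part 3 has a behavioural interpretation. An agent who assigns little value to an option near the strike is almost indifferent to giving it up. With additive noise and frequent opportunities she soon does so, which confirms her valuation. An agent who assigns it a higher value rarely makes this mistake, and her valuation is confirmed too. Under a ratio rule, the probability of giving up an out-of-the-money option does not depend on its value.

## Appendix A. Proof of Theorem 3.1

The proof has three stages:

- we identify the three problems and construct the extremal solutions;
- we prove uniqueness by a maximum principle;
- we prove non-uniqueness by making a subsolution exceed a supersolution at one point.

Dividing $\beta,\mu,\lambda$ by $\sigma^2/2$, we may assume that $\sigma^2=2$. In both appendices we use the variable $y=\log x$, so that
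$$\mathcal Lu=u''+bu',\qquad b=\mu-1,\qquad\beta^*=\beta+(b^-)^2/4.$$
Linear growth now means $|u|\le C(1+e^y)$. Differential inequalities are understood in the sense of distributions.

For $\alpha>0$, let $\theta_-(\alpha)<0<\theta_+(\alpha)$ be the roots of $p^2+bp=\alpha$. Write $\theta_\pm=\theta_\pm(\beta)$. Note that $\theta_+(\alpha)>1$ if $\alpha>\mu^+$. For $\alpha\ge\beta$ and Borel $f$ of linear growth, the resolvent of $X$ is
$$\mathcal R_\alpha f(y)=\frac{\int_{-\infty}^ye^{\theta_-(\alpha)(y-t)}f(t)\,dt+\int_y^\infty e^{\theta_+(\alpha)(y-t)}f(t)\,dt}{\theta_+(\alpha)-\theta_-(\alpha)}.\tag{2}$$
It is the only solution of $(\alpha-\mathcal L)u=f$ of linear growth.

**Lemma A.1.** *Let $\alpha\in\mathbb R$, and let $d$ be continuous on an open interval $I$, with $\mathcal Ld\ge\alpha d$ on $\{d>0\}$. Suppose that $\varphi>0$ solves $\mathcal L\varphi=\alpha\varphi$ and that $d^+/\varphi\to0$ at both ends of $I$. Then $d\le0$.*

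*Such a $\varphi$ exists if $\alpha>\mu^+$, $d$ has linear growth, and $d^+\to0$ at each finite end of $I$.*

*Proof.* On a component of $\{d>0\}$ we have $(e^{by}\varphi^2(d/\varphi)')'\ge0$. So $d/\varphi$ is a positive convex function of the coordinate $\int e^{-by}\varphi^{-2}dy$, with zero limits at both ends. This is impossible. For the last assertion take $\varphi=e^{\theta_+(\alpha)y}+e^{\theta_-(\alpha)y}$. □

**Lemma A.2.** *Problems 1–3 have the same solutions.*

*Proof.* Problems 2 and 3 are equivalent by the characterisation of $\mathcal R_{\beta+\lambda}$ above.

Fix a candidate $G$ and put $\pi=\Gamma(g,G)$. The map
$$u\mapsto\lambda\mathcal R_{\beta+\lambda}\big(\pi g+(1-\pi)u\big)$$
is a contraction on Borel functions with the norm $\sup|u|/(1+e^y)$, with constant $\lambda/(\lambda+\beta_*)$. By the Markov property, its $n$th iterate from zero is $\mathbb E^x[e^{-\beta T_N}g(X_{T_N});N\le n]$. Its unique fixed point is therefore the right-hand side of Problem 1. Problem 2 says precisely that $G$ is this fixed point. □

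Write $\mathcal N_gu=\mathcal Lu-\beta u+\lambda\Phi(g,u)$. A non-negative, locally Lipschitz function $u$ of linear growth is a *subsolution* if $\mathcal N_gu\ge0$, and a *supersolution* if $\mathcal N_gu\le0$. By Kato's inequality, the maximum of two subsolutions is a subsolution and the minimum of two supersolutions is a supersolution.

**Lemma A.3.** *There are solutions $G_\pm$ such that every subsolution is at most $G_+$ and every supersolution is at least $G_-$. All solutions vanish as $y\to-\infty$.*

*Proof.* We first show that there is a solution between any subsolution $\underline u$ and any supersolution $\overline u\ge\underline u$. Consider
$$u\mapsto\lambda\mathcal R_\beta\Phi\big(g,(u\vee\underline u)\wedge\overline u\big)$$
on $C(\mathbb R)$, with the topology of locally uniform convergence. The function to which $\mathcal R_\beta$ is applied is bounded in modulus by $g+\overline u$. By (2), the map is continuous and has relatively compact range. The Schauder–Tychonoff theorem gives a fixed point $u$. On $\{\underline u>u\}$ we have $(\mathcal L-\beta)(\underline u-u)\ge0$, so $u\ge\underline u$ by Lemma A.1. Similarly $u\le\overline u$, so $u$ is a solution.

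Zero is a subsolution. Since $\Phi(g,c)\le g$, the function $\overline G=\lambda\mathcal R_\beta g$ is a supersolution, and it dominates every subsolution by Lemma A.1. It vanishes at $-\infty$ by dominated convergence. Solutions satisfy $G=\lambda\mathcal R_\beta\Phi(g,G)$, so they form a non-empty compact subset of $C(\mathbb R)$.

Let $G_+$ maximise, and $G_-$ minimise, $\int G(y)e^{-y^2}dy$ over this set. If $u$ is a subsolution, there is a solution between $u\vee G_+$ and $\overline G$. By maximality it equals $G_+$, so $u\le G_+$. If $v$ is a supersolution, apply the same reasoning between $0$ and $v\wedge G_-$. □

*Proof of parts 1, 2 and 5.* Part 1 follows from Lemmas A.2 and A.3. The difference $d=G_+-G_-\ge0$ satisfies
$$\mathcal Ld=\beta d-\lambda\{\Phi(g,G_+)-\Phi(g,G_-)\}\ge(\beta-\lambda\ell)d.\tag{3}$$
Part 2 now follows from Lemma A.1.

For part 5, let $L$ bound the density of $Z$. For $z'<z$ we have
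$$z'F(z')-zF(z)\le\min\{\mathbb E[Z^-],\ L|z|(z-z')\}.\tag{4}$$
Indeed, the left side is non-positive if $z\ge0$. If $z<0$, it is at most $|z|(F(z)-F(z'))$, and $|z|F(z)\le\mathbb E[Z^-]$.

The first bound in (4) and Lemma A.1 give $d\le\lambda\mathbb E[Z^-]/\beta$. If $b\ge0$, then $\alpha=\beta-\lambda\ell>0$. Since $d$ is bounded, Lemma A.1 applies with $\varphi=e^{\theta_+(\alpha)y}+e^{\theta_-(\alpha)y}$, and $d=0$.

Suppose that $b<0$. As $y\to-\infty$ we have $g-G_-\to0$. The second bound in (4) then gives $\mathcal Ld\ge\frac\beta2d$ on some half-line $(-\infty,y_0)$. Lemma A.1, with $\varphi=e^{\theta_-(\beta/2)y}$, yields
$$d(y)\le d(y_0)e^{\theta_+(\beta/2)(y-y_0)},\qquad y\le y_0.$$
Since $\theta_+(\beta/2)>-b/2>0$ and $d$ is bounded, $d(y)e^{by/2}\to0$ at both ends of $\mathbb R$. By (3), $\mathcal Ld\ge-\frac{b^2}4d$. Lemma A.1 with $\varphi=e^{-by/2}$ gives $d=0$. □

For non-uniqueness we use tall, narrow spikes in the payoff. The next lemma shows that they can imitate any non-negative source term $S$. It uses no relation between $b$ and $\beta$.

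**Lemma A.4.** *Let the rule be regular. Let $S$ be a finite non-negative measure on a compact interval $J$, and let $g_0\ge0$, $M\ge1$ and $0<\delta<1/M$. There are a continuous $g:J\to[0,\infty)$, vanishing at the ends of $J$, and Lipschitz functions $\chi_\pm$ on $\mathbb R$, vanishing outside $J$, with the following properties. We have $|\chi_\pm|\le\delta$ and, for every continuous $u:J\to[1/M,M]$,*
$$\pm\Big\{(\mathcal L-\beta)\chi_\pm+\lambda\big[\Phi(g,u+\chi_\pm)-\Phi(g_0,u)\big]1_J-S\Big\}\ge-\delta1_J\quad\text{on }\mathbb R.\tag{5}$$

*Proof.* Choose continuous $g_n\ge0$ on $J$, vanishing at its ends, such that the measure of $A_n=\{g_n\ne g_0\}$ tends to zero and $\lambda g_n1_{A_n}dy\to S$ weakly. To do so, divide $J$ into $n$ equal parts and place in each a spike of the required mass and of width at most $n^{-2}$. Then taper to zero near the ends of $J$.

For $0\le c\le M+1$,
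$$\lambda\big|\Phi(g_n,c)-\Phi(g_0,c)-g_n1_{A_n}\big|\le E_n:=\lambda\big[(1-\Gamma(g_n,M+1))g_n+g_0+2M+2\big]1_{A_n}.\tag{6}$$
The integrals $\int_Jg_n$ are bounded, and $(1-\Gamma(t,M+1))t=o(t)$ as $t\to\infty$. Hence $\int_JE_n\to0$. The signed measures
$$\nu_n^\pm=S-\lambda g_n1_{A_n}\,dy\pm E_n\,dy$$
therefore have uniformly bounded variation and tend weakly to zero.

Let $\mathcal K$ be the Dirichlet Green kernel of $-\mathcal L$ on $J$. Put $\chi_n^\pm=-\int\mathcal K(\cdot,t)\,\nu_n^\pm(dt)$, extended by zero. Since $\mathcal K$ is continuous, $\chi_n^\pm\to0$ uniformly. On $\mathbb R$, the measure $\mathcal L\chi_n^\pm-\nu_n^\pm$ consists of an atom at each end of $J$. The masses of these atoms are integrals of fixed continuous functions against $\nu_n^\pm$, so they tend to zero.

Cancel each atom by adding to $\chi_n^\pm$ a multiple of a fixed smooth function on $J$, extended by zero. Choose this function to vanish at both ends, with non-zero derivative at the relevant end and zero derivative at the other. After this correction,
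$$\chi_n^\pm=o(1),\qquad\mathcal L\chi_n^\pm=\nu_n^\pm+o(1)1_J,$$
with both errors uniform. For large $n$, (5) follows from (6) and the uniform continuity of $\Phi(g_0,\cdot)$ on $[0,M+1]$. □

*Proof of part 3.* Choose $m\in(0,\ell)$ with $\eta:=\lambda m-\beta>(b^-)^2/4$. By (1) and continuity, there are $g_0\ge0$ and $0<c_1<c_2$ such that $\Phi(g_0,c)-mc$ is larger at $c_2$ than at $c_1$. Let $c_0$ minimise this function on $[c_1,c_2]$, and put $t_0=c_2-c_0>0$. Then
$$\Phi(g_0,c_0+t)\ge\Phi(g_0,c_0)+mt\quad(0\le t\le t_0),\qquad\Phi(g_0,c_0)\le0.\tag{7}$$
The second inequality holds because $\Phi(g_0,\cdot)$ is non-increasing on $[0,g_0]$, which forces $c_0\ge g_0$.

Let $D$ solve $\mathcal LD+\eta D=0$ with $D(0)=1$ and $D'(0)=0$. If $\eta>b^2/4$, then $D$ changes sign on both sides of zero. Otherwise $b>0$, both characteristic roots are negative, and $D$ changes sign to the left of zero. In that case redefine $D=1$ on $[0,\infty)$.

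For small $\epsilon_0>0$, the component $I$ of $\{D\ge-\epsilon_0\}$ containing zero is a compact interval or a right half-line, and $D$ is bounded on it. Let $d$ be a small positive multiple of $(D+\epsilon_0)1_I$. Its kinks are convex, so for some $\epsilon\in(0,\beta c_0]$,
$$0\le d\le t_0,\qquad d(0)>0,\qquad\mathcal Ld+\eta d\ge2\epsilon1_I.\tag{8}$$

Put $v=c_0$ on $I$. On each complementary half-line, let $v$ solve $\mathcal N_0v=0$, with $0\le v\le c_0$ and boundary value $c_0$. Such a solution is given by the first step of Lemma A.3, applied between $0$ and $c_0$, with the solution operator of the linear Dirichlet problem in place of $\mathcal R_\beta$.

Let $g^0=g_01_I$. The kinks of $v$ are concave, so (7) shows that $S=-\mathcal N_{g^0}v-\epsilon1_I$ is a non-negative measure on $I$. It has a constant density and possibly atoms at the finite ends. By (7) and (8),
$$\mathcal N_{g^0}v+S=-\epsilon1_I,\qquad\mathcal N_{g^0}(v+d)+S\ge\epsilon1_I.\tag{9}$$

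Apply Lemma A.4 with $[c_0,c_2]\subset[1/M,M]$ and $\delta<\min\{\epsilon,d(0)/2,1/M\}$. If $I$ is compact, take $J=I$. Otherwise apply the lemma on consecutive unit intervals, using translates of a single construction on all but the first.

With $g=0$ outside $I$, we obtain a bounded payoff. By (5) and (9), $v+\chi_-$ is a supersolution and $v+d+\chi_+$ is a subsolution. At $y=0$, Lemma A.3 gives
$$G_-(0)\le c_0+\delta<c_0+d(0)-\delta\le G_+(0).\qquad□$$

*Proof of part 4.* Choose $m\in(0,\ell)$ and $p\in(0,1]$ such that
$$\lambda m>\tilde\beta:=\beta-p^2-bp>0.$$
We may take $p=1$ if $\mu\ge0$, and $p$ small if $\mu<0$. For a ratio rule, $\Phi$ is homogeneous of degree one. Hence
$$\mathcal N_{e^{py}g}(e^{py}u)=e^{py}\tilde{\mathcal N}_gu,$$
where $\tilde{\mathcal N}$ has coefficients $(b+2p,\tilde\beta)$ in place of $(b,\beta)$.

Repeat the proof of part 3 for $\tilde{\mathcal N}$, now with $I=\mathbb R$, $v\equiv c_0$ and $d\equiv t_0$. Condition (8) holds because $\eta=\lambda m-\tilde\beta>0$. Lemma A.4 on unit intervals produces periodic $g$ and $\chi_\pm$.

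The function $e^{py}g$ is a payoff. For this payoff, the subsolution $e^{py}(c_0+t_0+\chi_+)$ exceeds the supersolution $e^{py}(c_0+\chi_-)$. So $G_+\ne G_-$. □

## Appendix B. Proof of Theorem 4.1

After dividing $X$, $G$ and the additive noise by $K$, we may take $g(y)=(e^y-1)^+$. All rules in this appendix are regular.

Every solution is strictly positive. Indeed, the integrand in Problem 2 is continuous and non-negative, and zero is not a solution. By Problem 1, $G$ is at most the value of the perpetual American call, which equals $g$ for large $y$. Thus
$$y^*=\inf\{y:G(y)\le g(y)\}\in(0,\infty),\qquad G\le g\ \text{ for large }y.$$
We write $G_1=G_-$, $G_2=G_+$ and $d=G_2-G_1$, and attach the same indices to other quantities. Note that $y_1^*\le y_2^*$.

**Lemma B.1.** *Suppose that $G_2\le g$ on $[y_2^*,\infty)$ and $d\not\equiv0$. Then $d>0$ on $(-\infty,y_2^*]$, and $d'(y_2^*)\le\theta_-d(y_2^*)$.*

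*Proof.* On $[y_2^*,\infty)$ we have $G_1\le G_2\le g$, so $\mathcal Ld\ge\beta d$. By Lemma A.1,
$$d(y)\le d(y_2^*)e^{\theta_-(y-y_2^*)},\qquad y\ge y_2^*.\tag{10}$$
This gives the bound on the derivative.

On $(-\infty,y_2^*]$ we have $G_2\ge g$, and hence $\Phi(g,G_2)-\Phi(g,G_1)\ge-d$. To see this, use the monotonicity of $\Gamma$ when $G_1\ge g$, and $\Gamma\le1$ when $G_1<g$. So $\mathcal Ld\le(\beta+\lambda)d$ on this half-line.

If $d$ vanishes at a point of the closed half-line, then so does $d'$. The strong maximum principle and Hopf's lemma give $d=0$ on the half-line. Then $d\equiv0$ by (10). □

### B.1. Ratio rules

For $y>0$ define
$$\rho=\frac Gg,\qquad q=\frac{g'}g=\frac{e^y}{e^y-1},\qquad k=\mu q-\beta,\qquad\psi(\rho)=\lambda Q(1/\rho)(1-1/\rho).$$
Then $q>1$, $q'=-q(q-1)$ and $\rho(0+)=\infty$. Also $0\le\psi(\rho)\le\lambda$ for $\rho\ge1$, and $\psi(\rho)\le0$ for $\rho\le1$. The equation $(\mathcal L-\beta)G=\psi(\rho)G$ becomes
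$$\rho''+(2q+b)\rho'+k\rho=\rho\,\psi(\rho).\tag{11}$$

**Lemma B.2.** *Every solution satisfies $\rho'<0$ on $(0,y^*)$ and $\rho\le1$ on $[y^*,\infty)$.*

*Proof.* Suppose first that $\mu\le0$, so that $k<0$. By (11), every critical point with $\rho\ge1$ is a strict local minimum. Since $\rho\le1$ for large $y$, such a point would be followed by a higher local maximum. Hence there are no such critical points, and both claims follow.

Now let $\mu>0$, so that $k'<0$ and $2q+b>0$. Suppose that $\rho>1$ somewhere after $y^*$. Let $c$ maximise $\rho$ on $[y^*,\infty)$, and let $a<c$ minimise it on $(0,c]$. Then $\rho(a)\le1<\rho(c)$, and (11) gives $k(a)\le0\le k(c)$. This contradicts $k'<0$.

Next suppose that $\rho(y')<\rho(y'')$ for some $0<y'<y''<y^*$. Let $a$ be the last minimiser of $\rho$ on $(0,y'']$, and let $c$ be the first subsequent return to the level $\rho(a)>1$. Then $\rho'(a)=0$, and $\rho>\rho(a)$ on $(a,c)$. Multiplying (11) by $\rho'$ and integrating gives
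$$\tfrac12\rho'(c)^2+\int_a^c(2q+b)(\rho')^2\,dy-\tfrac12\int_a^ck'\big(\rho^2-\rho(a)^2\big)\,dy=0.$$
The left side is positive, a contradiction. So $\rho'\le0$ on $(0,y^*)$.

Finally suppose that $\rho'(a)=0$ for some $a\in(0,y^*)$. Then $\rho''(a)=0$, so $\psi(\rho(a))=k(a)$ and $\rho'(y)=o(|y-a|)$. For $y<a$, the monotonicity of $Q$ gives
$$\psi(\rho(y))\le\psi(\rho(a))+\lambda(\rho(y)-\rho(a)).$$
Thus, just to the left of $a$,
$$\rho''(y)\le\rho(y)\{k(a)-k(y)\}+o(a-y)<0.$$
This makes $\rho'>0$ there, a contradiction. □

*Proof of part 1.* Suppose that $d\not\equiv0$. By Lemma B.2, the conclusions of Lemma B.1 hold.

For any solution put $p=G'/G$, and let $P(p)=p^2+bp-\beta=(p-\theta_+)(p-\theta_-)$. Then
$$p'=-P(p)+\psi(\rho).\tag{12}$$
On $(-\infty,0]$ the equation for $G$ is linear, and $G(y)=G(0)e^{\theta_0y}$ with $\theta_0=\theta_+(\beta+\lambda Q(0))$. So $p(0)=\theta_0$ for every solution, and (12) gives $p\ge\theta_+$ on $[0,y^*]$.

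By Lemma B.2 we may parametrise $(0,y^*)$ by $z=-\log\rho\in(-\infty,0)$. Put $\omega=\theta_+-\theta_-$ and
$$s=q-p>0,\qquad A=e^{\omega y}\,\frac{p-\theta_+}{p-\theta_-}\in[0,e^{\omega y}).$$
From (12) we obtain
$$\frac{dy}{dz}=\frac1s,\qquad s\frac{ds}{dz}=(\mu-2s)q(y)+s^2-bs-\beta-\psi,\qquad\frac{dA}{dz}=\frac{\psi\,B(y,A)}s,\tag{13}$$
where $B(y,A)=\omega^{-1}e^{\omega y}(1-Ae^{-\omega y})^2$. Here $\psi=\psi(e^{-z})\in[0,\lambda]$ is the same for both solutions.

As $z\to-\infty$ we have $y_i\sim G_i(0)e^z$ and $s_i\sim1/y_i$. Since $G_1(0)<G_2(0)$, the inequalities $y_1<y_2$ and $s_2<s_1$ hold near $-\infty$. Let $(-\infty,z_0)$, with $z_0\le0$, be the largest half-line on which they hold. On it, $y_2-y_1$ is increasing.

The function $B(y,A)$ increases with $y$ when $0\le A<e^{\omega y}$, and it is locally Lipschitz. So on $(-\infty,z_0)$,
$$\frac{d(A_2-A_1)}{dz}\ge\frac\psi{s_2}\{B(y_2,A_2)-B(y_2,A_1)\}\ge-C|A_2-A_1|\frac{dy_2}{dz}.$$
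The variable $y_2$ has bounded range, and $A_2-A_1\to0$ as $z\to-\infty$. Gronwall's inequality gives $A_2\ge A_1$, and by continuity this also holds at $z_0$.

From now on $y_i$ means $y_i(z_0)$. Let $\pi$ solve $\pi'=-P(\pi)$ on $[y_1,\infty)$ with $\pi(y_1)=p_1(y_1)$. Then $\pi\ge\theta_+>1$. The expression defining $A$ is constant along $\pi$ and is increasing in $p$. Therefore
$$\pi(y_2)\le p_2(y_2).\tag{14}$$

We claim that $z_0=0$. If not, then $s_1=s_2=:s$ at $z_0$, and $d(s_1-s_2)/dz\le0$ there. Since $q(y_1)>q(y_2)$, (13) gives $\mu-2s\le0$. Thus $s\ge\mu^+/2$.

Consider $\tilde s=q-\pi$, which satisfies $\tilde s'=-q(q-1)+P(\pi)$. Wherever $\tilde s\ge\mu^+/2$, we have
$$q(q-1)\ge\Big(\pi+\frac{\mu^+}2\Big)\Big(\pi+\frac{\mu^+}2-1\Big)\ge\pi^2+b\pi-\frac{\mu^+}2>P(\pi),$$
and so $\tilde s'<0$. As $\tilde s(y_1)=s\ge\mu^+/2$, it follows that $\tilde s(y_2)<s$. But (14) gives $\tilde s(y_2)\ge s_2=s$. This proves the claim.

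Hence $y_i=y_i^*$. After $y_1^*$, Lemma B.2 and (12) give $p_1'\le-P(p_1)$, so
$$p_1(y_2^*)\le\pi(y_2^*)\le p_2(y_2^*).$$
At $y_2^*$ we therefore have $d'=p_2G_2-p_1G_1\ge p_1d$. Lemma B.1 now gives $p_1(y_2^*)\le\theta_-$.

Since $p_1'\le-P(p_1)$, we have $p_1\le\theta_-<0$ from then on, and so $G_1\to0$ at $+\infty$. It follows that $\Phi(g,G_1)$ is bounded below on $\mathbb R$ and tends to infinity at $+\infty$. By (2), $G_1=\lambda\mathcal R_\beta\Phi(g,G_1)\to\infty$, a contradiction. □

### B.2. Difference rules with non-positive drift

*Proof of part 2.* For a solution $G$, put $\xi=G-g$, and define
$$j(t)=\beta t+\lambda tF(-t),\qquad h(y)=(\beta-\mu)e^y-\beta.$$
Then
$$\mathcal L\xi=j(\xi)\quad(y<0),\qquad\mathcal L\xi=j(\xi)+h\quad(y>0),\qquad\xi'(0-)-\xi'(0+)=1.$$
Since $\mu\le0$, the function $h$ is positive and strictly increasing on $(0,\infty)$. Thus $(e^{by}\xi')'>0$ wherever $\xi\ge0$ and $y\ne0$.

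As $\xi(-\infty)=0$, it follows that $\xi'>0$ on $(-\infty,0]$. As $\xi\le0$ for large $y$, it also follows that $\xi'<0$ at every $y\ge0$ where $\xi\ge0$. Derivatives at zero are one-sided here. In particular, $\xi<0$ after $y^*$.

Put $m=G(0)$. For $t\in(0,m]$, let $v(t)$ be the slope of $\xi$ at height $t$ on the left of zero. For $t\in[0,m]$, let $y(t)\ge0$ be the point of height $t$ on the right, and let $s(t)=-\xi'(y(t))$. Then
$$v'=-b+\frac{j(t)}v,\qquad s'=b+\frac{j(t)+h(y(t))}s,\qquad v(m)+s(m)=1.\tag{15}$$
In particular, $v+s$ is strictly increasing.

Suppose that $d\not\equiv0$. Lemma B.1 gives $m_1<m_2$, and $y_1(t)<y_2(t)$ on $[0,m_1]$.

We have $v_i(0+)=0$, since $G_i$ and $\mathcal LG_i$, and hence $G_i'$, vanish at $-\infty$. By (15), $(v_1-v_2)^2$ is non-increasing. So $v_1=v_2$ on $(0,m_1]$.

For $r\ge0$ put $\Delta(r)=\xi_2(y_2^*+r)-\xi_1(y_1^*+r)$. Both values of $\xi$ here are non-positive, and $tF(-t)$ is non-decreasing for $t\le0$. Since $h$ is increasing, $\mathcal L\Delta\ge\beta\Delta$ on $\{\Delta>0\}$. Lemma A.1 gives $\Delta\le0$, so $s_2(0)\ge s_1(0)$.

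By (15), $s_2-s_1$ has a positive derivative at each of its zeros. So $s_2\ge s_1$ on $[0,m_1]$. We reach the contradiction
$$1=(v_2+s_2)(m_2)>(v_2+s_2)(m_1)\ge(v_1+s_1)(m_1)=1.\qquad□$$

### B.3. Difference rules with positive drift

*Proof of part 3.* In our normalisation, $\lambda=\gamma/\varepsilon^2$ with $\gamma V=a/4$. Put $f(t)=tF(-t)$, so that
$$\mathcal N_g(g+\xi)=(\mathcal L-\beta)(g+\xi)-\frac\gamma\varepsilon f(\xi/\varepsilon).\tag{16}$$
We have $\int_0^\infty f=V/2$, and $tf(t)\to0$ as $t\to\infty$. For $t\le0$ we have $f(t)\le-F(0)|t|$, where $F(0)>0$. The set $\{f>0\}$ is an interval with left endpoint zero.

*A small supersolution.* Since $\gamma V>1/4$, we can choose $0<t_0<t_1$ and $\gamma'\in(0,\gamma)$ such that
$$f_0:=\min_{[t_0,t_1]}f>0,\qquad2\gamma'\int_{t_0}^{t_1}f=\tfrac14.$$
Solve $\Xi''=\gamma'f(\Xi)$ with $\Xi(0)=t_1$ and $\Xi'(0)=-1/2$. Then $(\Xi')^2=\frac14-2\gamma'\int_\Xi^{t_1}f$, and $\Xi''\ge\gamma'f_0$ while $\Xi\in[t_0,t_1]$. So $\Xi$ reaches $t_0$ in finite time, with zero slope. Keep it constant from then on.

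Let $\xi(y)=\varepsilon\Xi(|y|/\varepsilon)$. The kinks of $g$ and $\xi$ cancel, so $g+\xi$ is $C^1$. Away from zero, $(\mathcal L-\beta)g\le\mu$. By (16),
$$\mathcal N_g(g+\xi)\le\mu+\frac{|b|}2-\frac{(\gamma-\gamma')f_0}\varepsilon<0$$
for small $\varepsilon$. At the strike $y=0$, Lemma A.3 gives $G_-(0)\le\varepsilon t_1$.

*The choice of $a_0$.* For small $\tau>0$ let
$$H(y)=\frac\tau2+\frac{1+\tau}2\,y+\frac{2-\mu}8\,y^2,\qquad w=H-g.$$
The function $w$ is positive between two zeros, $y_l=-\tau+O(\tau^2)$ and $y_r=\tau+O(\tau^2)$. Direct expansion gives
$$w'(y_l)=\frac12+\frac{\mu\tau}4+O(\tau^2),\qquad-w'(y_r)=\frac12+\frac{\mu\tau}4+O(\tau^2).$$
Also $(\mathcal L-\beta)H=\mu/4+O(\tau)$ on $[y_l,y_r]$.

Since $\mu>0$, we can fix $\tau$ and $\kappa>1/2$ such that both slopes exceed $\kappa$ in modulus and $(\mathcal L-\beta)H\ge\mu/5$ on $[y_l,y_r]$. Set $a_0=4\kappa^2$. Then $a<a_0$ means that $\gamma V<\kappa^2$.

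*A large subsolution.* Let $\tilde f(t)=f(t)^++\eta e^{-|t|}$, with $\eta>0$ so small that
$$c^2:=1-2\gamma\kappa^{-2}\int_{\mathbb R}\tilde f>0,\qquad c>0.$$
Define $\chi$ on $\mathbb R$ by
$$\chi(0)=0,\qquad\chi'=\Big(1-2\gamma\kappa^{-2}\int_\chi^\infty\tilde f\Big)^{1/2}.$$
Then $c\le\chi'\le1$, $\chi'(+\infty)=1$ and $\chi''=\gamma\kappa^{-2}\tilde f(\chi)$.

Redefine $w$ on $[y_r,y_r+1]$, keeping it $C^2$ across $y_r$, so that $w'\le-\kappa$ on this interval and $g+cw<0$ at its right end. There is $\delta>0$ such that $|w'|\ge\kappa$ wherever $w\le\delta$ in $[y_l,y_r+1]$.

On $[y_l,y_r+1]$ put $\xi=\varepsilon\chi(w/\varepsilon)$. At zero, the derivative of $g+\xi$ jumps by $1-\chi'(w(0)/\varepsilon)\ge0$. Elsewhere,
$$\mathcal N_g(g+\xi)=B_\varepsilon+\frac\gamma\varepsilon\Big\{\frac{(w')^2}{\kappa^2}\tilde f(\xi/\varepsilon)-f(\xi/\varepsilon)\Big\},\tag{17}$$
where
$$B_\varepsilon=(\mathcal L-\beta)(g+w)-\big(1-\chi'(w/\varepsilon)\big)\mathcal Lw+\beta(w-\xi).$$
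The functions $B_\varepsilon$ are uniformly bounded. Where $w\ge0$ we have $g+w=H$ and $\xi\le w$. So there is $T>0$, independent of $\varepsilon$, such that $B_\varepsilon\ge\mu/8$ wherever $w\ge T\varepsilon$.

For small $\varepsilon$, the right side of (17) is positive in each of three regions.

- Where $w\le T\varepsilon$, the braces are at least $\inf_{t\le T}(\tilde f-f)(t)>0$. The last term of (17) therefore dominates.
- Where $T\varepsilon\le w\le\delta$, the braces are non-negative and $B_\varepsilon\ge\mu/8$.
- Where $w\ge\delta$, we have $\xi\ge c\delta$. Since $tf(t)\to0$, it follows that $\varepsilon^{-1}f(\xi/\varepsilon)\to0$ uniformly. Again $B_\varepsilon\ge\mu/8$.

The function $g+\xi$ vanishes at $y_l$ and is positive on $(y_l,y_r]$. It has a next zero $\bar y\in(y_r,y_r+1)$, because $\xi\le cw$ where $w<0$. Extending it by zero outside $[y_l,\bar y]$ creates only convex kinks. As zero is a subsolution, so is the extended function.

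Lemma A.3 now gives $G_+(0)\ge cw(0)>0$ for all small $\varepsilon$. Together with $G_-(0)\le\varepsilon t_1$, this proves part 3. □
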